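# A Short Proof of the Regret Bound for Bilinear Bandits using Quadratic Weight Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bilinear bandit problem, the mean reward of two actions of dimensions $d_1$ and $d_2$ is an unknown bilinear form. Jang et al. (2021) showed that regret $\tilde O(\sqrt{d_1d_2(d_1+d_2)T})$ is achievable with high probability, for arbitrary bounded action sets and any rank. They discretize the actions and then invoke the analysis of a finite armed linear bandit algorithm, which holds nearly all the difficulty. We replace that part by a half-page calculation. Each arm has a weight, which is multiplied in every round by a quadratic polynomial of its estimated reward. The proof needs no phases, confidence intervals, optimal design or elliptic potential lemma, and its only tail bound is Markov's inequality. It also saves a logarithmic factor and requires only finite noise variance.

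## 1. Introduction

Consider a laboratory that tests one drug against one protein each day. Both are described by feature vectors, and the response depends on how the two sets of features interact. The laboratory must learn these interactions without wasting many tests on weak pairs. The bilinear bandit models this task: in round $t$, the agent picks $x_t\in\mathcal X\subset\mathbb R^{d_1}$ and $z_t\in\mathcal Z\subset\mathbb R^{d_2}$ and observes
$$r_t=x_t^\top\Theta^*z_t+\eta_t ,$$
where $\Theta^*$ is unknown and $\eta_t$ is noise.

The main theorem of Jang et al. (2021, Theorem 4.6) gives regret $\tilde O(\sqrt{d_1d_2(d_1+d_2)T\log(1/\delta)})$ with probability $1-\delta$. Their scheme, $\epsilon$-FALB, replaces $\mathcal X$ and $\mathcal Z$ by covering sets and passes the resulting $K$ pairs to a linear bandit subroutine in dimension $D\approx d_1d_2$. The covering step takes a few lines. The work lies in proving that the subroutine has regret about $\sqrt{DT\log(K/\delta)}$, and the known proofs of this have several stages.

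*Table 1. Proofs of the finite armed bound. Each can be combined with the same covering step.*

| Approach | Ingredients |
|---|---|
| SupLinUCB, as in Jang et al. (2021) | layered samples, independence lemma, confidence bounds, elimination, elliptic potential |
| Phase elimination, as in Jang et al. (2021) | phases, confidence bounds, elimination, elliptic potential |
| Lattimore & Szepesvári (2020, Ch. 22) | Kiefer–Wolfowitz theorem, rounding, phases, confidence bounds, elimination |
| Zimmert & Lattimore (2022) | exploration design, exponential weights bound, martingale concentration |
| This paper | the identity $QQ^+a=a$, one scalar inequality, Cauchy–Schwarz, Markov |

This paper makes two contributions.

- We give a self-contained proof of the regret bound in the full model of Jang et al. We keep their scheme and supply a new subroutine, whose update is one line and whose analysis consists of two conditional expectations.
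- The same proof gives explicit constants, allows heavy-tailed noise, and extends to a parameter chosen adversarially in each round.

Section 2 reviews related works and Section 3 fixes the setting. Section 4 contains the entire proof. Section 5 discusses its scope, and Section 6 concludes. Appendix A separately proves the bound for the two original subroutines.

## 2. Related works

Jun et al. (2019) introduced low-rank bilinear bandits. Their regret bound scales as $(d_1+d_2)^{3/2}\sqrt{rT}$ for rank $r$, and Jang et al. (2021) removed the rank by covering the two action sets separately. Our covering step is theirs. General linear bandit bounds give only $d_1d_2\sqrt T$ here. This includes the recent logarithm-free analysis of phased elimination by Wang (2026).

For finitely many stochastic arms, the classical methods eliminate arms using confidence intervals (Auer, 2002; Chu et al., 2011; Valko et al., 2014). Our subroutine descends instead from exponential weights. Its reward estimator is that of Dani et al. (2007), which Bubeck et al. (2012) combined with John's exploration to obtain expected regret $O(\sqrt{DT\log K})$. Adding a variance bonus to obtain high probability bounds goes back to Auer et al. (2002), and to Bartlett et al. (2008) in the linear case. The closest result to our finite armed theorem is by Zimmert & Lattimore (2022), who reach the nearly optimal rate with such a bonus. These algorithms all mix in an exploration distribution to keep their estimates bounded. Neu (2015) showed how to avoid this mixing for unstructured arms.

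Replacing the exponential by a polynomial is the idea of the Prod algorithm (Cesa-Bianchi et al., 2007). The use of $1+u+u^2/2$ to obtain exponential tails from two moments is due to Catoni (2012). His estimator has been applied to linear bandits by Camilleri et al. (2021) and Lee et al. (2021), while Zhao et al. (2025) handle heavy tails by clipping and a bonus. What we add is the observation that placing the bonus inside this polynomial removes the need for exploration, clipping and a separate concentration argument.

## 3. Problem definition

We use the model of Jang et al. (2021). The sets $\mathcal X$ and $\mathcal Z$ lie in the Euclidean unit balls of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. The matrix $\Theta^*$ has spectral norm at most $1$ and unknown rank. With $(x_*,z_*)$ an optimal pair, the regret is
$$R_T=\sum_{t=1}^T\big(x_*^\top\Theta^*z_*-x_t^\top\Theta^*z_t\big).$$

Let $\mathcal H_t$ be the history of actions and rewards before round $t$. Given $\mathcal H_t$ and $(x_t,z_t)$, the noise $\eta_t$ is $\sigma$ sub-Gaussian. Section 4 uses only the consequences
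$$\mathbb E[\eta_t\mid\mathcal H_t,x_t,z_t]=0,\qquad \mathbb E[\eta_t^2\mid\mathcal H_t,x_t,z_t]\le\sigma^2. \tag{1}$$
Mean rewards lie in $[-1,1]$, so the conditional second moment of $r_t$ is at most $v:=1+\sigma^2$.

**Notations.** We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$ and $d=\max(d_1,d_2)$. The Moore–Penrose inverse of $Q$ is $Q^+$, and $\delta\in(0,1)$ is the failure probability.

## 4. Main algorithm

Algorithm 1 is $\epsilon$-FALB with a constant coordinate attached to every arm. Algorithm 2 is the new subroutine.

> **Algorithm 1** $\epsilon$-FALB with quadratic weights
>
> 1. Take $\mathcal X_\epsilon$ and $\mathcal Z_\epsilon$ from Lemma 4.1, with $\epsilon=1/\sqrt T$.
> 2. Let $\mathcal A=\{(1,\mathrm{vec}(xz^\top)):x\in\mathcal X_\epsilon,\ z\in\mathcal Z_\epsilon\}$. For each element, fix one pair $(x,z)$ by which it is played.
> 3. Run Algorithm 2 on $\mathcal A$, with $\gamma$ as in Theorem 4.3.

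> **Algorithm 2** Quadratic weights
>
> **Input:** finite set $\mathcal A\subset\mathbb R^D$, step size $\gamma>0$. Set $w_1(a)=1$ for all $a\in\mathcal A$.
>
> For $t=1,\dots,T$:
>
> 1. Let $W_t=\sum_a w_t(a)$, $\;p_t=w_t/W_t$, $\;Q_t=\sum_a p_t(a)aa^\top$ and $k_t(a,a')=a^\top Q_t^+a'$.
> 2. Play $a_t\sim p_t$ and observe $r_t$.
> 3. For every $a$, let $u_t(a)=\gamma r_tk_t(a,a_t)$ and $b_t(a)=\gamma^2v\,k_t(a,a)$, and set
> $$w_{t+1}(a)=w_t(a)\Big(1+u_t(a)+\tfrac12u_t(a)^2+b_t(a)\Big).$$

The last factor is at least $1/2$, so all weights stay positive.

### 4.1. Reason for choosing a quadratic update

An analysis of multiplicative weights shows that the total weight grows no faster than the agent's reward allows, and that the weight of a good arm grows quickly. With the factor $e^{u}$, the first claim rests on an estimate such as $e^u\le1+u+u^2$, which fails for large $u$. Exploration designs are introduced to rule out large $u$.

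With a quadratic factor, the total weight can be computed exactly, however large $u$ is. The bonus $b$ then secures the second claim.

### 4.2. Reduction of the general action set case

The following is the standard volume argument.

**Lemma 4.1.** *For $\epsilon\in(0,1]$ there are $\mathcal X_\epsilon\subset\mathcal X$ and $\mathcal Z_\epsilon\subset\mathcal Z$ with $|\mathcal X_\epsilon||\mathcal Z_\epsilon|\le(3/\epsilon)^{d_1+d_2}$ and the following property. For every $(x,z)\in\mathcal X\times\mathcal Z$, some $(x',z')\in\mathcal X_\epsilon\times\mathcal Z_\epsilon$ satisfies $|x^\top\Theta z-x'^\top\Theta z'|\le2\epsilon$ for all $\Theta$ of spectral norm at most $1$.*

*Proof.* Suppose some points of $\mathcal X$ are more than $\epsilon$ apart. The balls of radius $\epsilon/2$ around them are disjoint and lie in a ball of radius $3/2$, so there are at most $(3/\epsilon)^{d_1}$ of them. A maximal such set $\mathcal X_\epsilon$ has a point within $\epsilon$ of every $x\in\mathcal X$. Choose $\mathcal Z_\epsilon$ likewise, and use $x^\top\Theta z-x'^\top\Theta z'=(x-x')^\top\Theta z+x'^\top\Theta(z-z')$. □

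### 4.3. Analysis of the finite arm algorithm

We begin with the scalar inequality.

**Lemma 4.2.** *Let $b\ge0$ be a constant, and let $u$ be a random variable with $\mathbb Eu=m\le1/4$ and $\mathbb Eu^2\le b$. Then*
$$\mathbb E\,\frac1{1+u+u^2/2+b}\le1-m .$$

*Proof.* We have
$$(1+u+u^2/2+b)(1-u+u^2/2+b)=(1+b)^2+bu^2+u^4/4\ge1+2b .$$
Since $3/2\le2(1-m)$, it follows that
$$\mathbb E\,\frac1{1+u+u^2/2+b}\le\frac{\mathbb E[1-u+u^2/2+b]}{1+2b}\le\frac{1-m+3b/2}{1+2b}\le1-m.\qquad\square$$

**Theorem 4.3.** *Let $\mathcal A\subset\mathbb R^D$, $D\ge2$, consist of $K$ vectors with first coordinate $1$. Suppose $r_t=\mu(a_t)+\eta_t$, where $\mu(a)=\theta^\top a\in[-1,1]$ on $\mathcal A$ and the noise satisfies (1). Put $L=\log(K/\delta^2)$ and $\gamma=\min\{1/4,\sqrt{L/(2vDT)}\}$. Then, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R:=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mu(a)-\mu(a_t)\Big)\le\sqrt{8vDTL}.$$

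*Proof.* Since $p_t$ is positive, the range of $Q_t$ is the span of $\mathcal A$. Hence, for every $a\in\mathcal A$,
$$\sum_{a'}p_t(a')k_t(a,a')\,a'=Q_tQ_t^+a=a .$$
Taking inner products with $\theta$, with $Q_t^+a$ and with the first basis vector gives
$$\sum_{a'}p_t(a')k_t(a,a')\mu(a')=\mu(a),\qquad \sum_{a'}p_t(a')k_t(a,a')^2=k_t(a,a),\qquad \sum_{a'}p_t(a')k_t(a,a')=1. \tag{2}$$
Also $k_t$ is symmetric, and
$$\sum_ap_t(a)k_t(a,a)=\operatorname{tr}(Q_t^+Q_t)\le D. \tag{3}$$

*The best arm.* Let $a_*$ maximize $\mu$ on $\mathcal A$. By (1) and the first two identities in (2), $\mathbb E_tu_t(a_*)=\gamma\mu(a_*)\le1/4$ and $\mathbb E_tu_t(a_*)^2\le b_t(a_*)$. Lemma 4.2, applied conditionally on $\mathcal H_t$, gives
$$\mathbb E_t\,\frac{w_t(a_*)}{w_{t+1}(a_*)}\le1-\gamma\mu(a_*)\le e^{-\gamma\mu(a_*)}. \tag{4}$$

*The total weight.* Average the update factor over $a\sim p_t$. The last two identities in (2), applied at $a_t$, together with (3) give
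$$\frac{W_{t+1}}{W_t}\le1+\gamma r_t+\frac{\gamma^2}2r_t^2k_t(a_t,a_t)+\gamma^2vD .$$
Given $\mathcal H_t$ and $a_t$, the right side has mean at most $1+\gamma\mu(a_t)+\gamma^2v\big(k_t(a_t,a_t)/2+D\big)$. Multiply by $e^{-\gamma\mu(a_t)}$, and use $(1+y)e^{-y}\le1$, $e^{\gamma}\le4/3$ and (3):
$$\mathbb E_t\Big[\frac{W_{t+1}}{W_t}e^{-\gamma\mu(a_t)}\Big]\le1+\frac43\gamma^2v\Big(\frac D2+D\Big)\le e^{2\gamma^2vD}. \tag{5}$$

*Combining the two.* Define
$$F=\frac{e^{\gamma T\mu(a_*)}}{w_{T+1}(a_*)},\qquad G=W_{T+1}\,e^{-\gamma\sum_t\mu(a_t)} .$$
By the tower rule, (4) gives $\mathbb EF\le1$ and (5) gives $\mathbb EG\le Ke^{2\gamma^2vDT}$. Since $w_{T+1}(a_*)\le W_{T+1}$, we have $e^{\gamma R}\le FG$. By Cauchy–Schwarz,
$$\mathbb Ee^{\gamma R/2}\le\sqrt{\mathbb EF\cdot\mathbb EG}\le\sqrt K\,e^{\gamma^2vDT}.$$
Markov's inequality now shows that $R\le L/\gamma+2\gamma vDT$ with probability at least $1-\delta$. If $\gamma=\sqrt{L/(2vDT)}$, this is the claim. Otherwise $8L>vDT$, and then $R\le2T\le vDT\le\sqrt{8vDTL}$ always holds. □

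### 4.4. Regret analysis

**Theorem 4.4.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le2\sqrt T+\sqrt{8(1+\sigma^2)(d_1d_2+1)\,T\Big((d_1+d_2)\log(3\sqrt T)+2\log\frac1\delta\Big)}.$$
*In particular, $R_T=\tilde O\big(\sqrt{d_1d_2(d_1+d_2+\log(1/\delta))\,T}\big)$.*

*Proof.* By Lemma 4.1, the best pair in $\mathcal X_\epsilon\times\mathcal Z_\epsilon$ loses at most $2\epsilon$ per round against $(x_*,z_*)$. Thus $R_T\le2\sqrt T+R$. Apply Theorem 4.3 with $D=d_1d_2+1$, $\theta=(0,\mathrm{vec}(\Theta^*))$ and $K\le(3\sqrt T)^{d_1+d_2}$. □

**Remark 1.** The explicit bound of Jang et al. (2021, Theorem 4.5) has a further factor $\sqrt{\log(1+(d_1+d_2)T)}$, which comes from the elliptic potential lemma. For finite $\mathcal X$ and $\mathcal Z$, one can skip the covering and use $K\le|\mathcal X||\mathcal Z|$.

**Remark 2.** Suppose the parameter in round $t$ is an arbitrary function $\Theta_t$ of $\mathcal H_t$, with spectral norm at most $1$. Write $\mu_t$ for the mean rewards. Then (5) holds with $\mu_t$, and so does (4) for every arm. Replace $F$ by $\sum_ae^{\gamma\sum_t\mu_t(a)}/w_{T+1}(a)$, whose mean is at most $K$. With $L=\log(K^2/\delta^2)$, the same proof bounds the regret against the best fixed pair in hindsight by $2\sqrt T+\sqrt{8vDTL}$.

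## 5. Discussion on the scope

Theorem 4.4 has the same action sets, covering radius and notion of regret as Theorem 4.6 of Jang et al. (2021). Its noise assumption is weaker and its bound is sharper. The simplification comes from changing the subroutine, which is now randomized.

Jang et al. state their theorem with SupLinUCB or phase elimination as the subroutine. They also remark that SupLinUCB accommodates changing action sets, whereas Algorithm 2 is designed for the fixed sets of their theorem. Appendix A proves both points directly, the second under the usual independence assumptions for SupLinUCB. That appendix is a condensed form of the classical argument, and Section 4 does not depend on it.

## 6. Conclusion

The rank-free regret bound for bilinear bandits follows from a volume estimate and the two one-step inequalities (4) and (5). Like the original algorithm, ours stores a covering set of exponential size. It would be interesting to know whether a polynomial update can also replace the layering used for changing action sets.

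## Appendix

## A. The two original subroutines

On a fixed action set, both subroutines of Jang et al. run in consecutive blocks, so one argument covers both. Its ideas are those of Auer (2002), Chu et al. (2011) and Valko et al. (2014).

Here the noise is sub-Gaussian, and $\mathcal A=\{\mathrm{vec}(xz^\top):x\in\mathcal X_\epsilon,\ z\in\mathcal Z_\epsilon\}$ has $K$ elements. We take $\theta=\mathrm{vec}(\Theta^*)$, so $\|a\|\le1$ and $\|\theta\|^2\le d$. Define $\mu$, $a_*$ and $R$ as in Section 4.3.

Initially all arms are active. With sums over the pulls made so far in the current block, let
$$V=\tfrac1dI+\sum_sa_sa_s^\top,\qquad\hat\theta=V^{-1}\sum_sa_sr_s,\qquad c(a)=\beta\sqrt{a^\top V^{-1}a},\qquad U(a)=a^\top\hat\theta+c(a).$$
We call $c(a)$ the width of $a$. Maxima are over active arms, and free choices follow a fixed ordering. Block $j$ runs as follows.

- **Phase elimination.** Make $2^{j-1}$ pulls, each of a currently widest active arm. Then let $\omega_j=\max_ac(a)$, and keep the arms with $U(a)\ge\max_{a'}(U(a')-2c(a'))$.
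- **SupLinUCB.** Let $\omega_j=2^{-j}$, and repeat the first applicable step.
  1. If $\max_ac(a)\le1/\sqrt T$, end the block and play a maximizer of $U$ in all remaining rounds.
  2. If $\max_ac(a)\le\omega_j$, end the block and keep the arms with $U(a)\ge\max_{a'}U(a')-2\omega_j$.
  3. Pull an active arm with $c(a)>\omega_j$.

A block also ends when the horizon is reached. In both cases there are at most $J=1+\lfloor\log_2T\rfloor$ blocks.

**Theorem A.1.** *Let $\beta\ge1+\sigma\sqrt{2\log(2KJ/\delta)}$ and $B=2\beta^2d_1d_2\log(1+dT)$. For either subroutine, $R\le8\sqrt{BJT}+2\sqrt T$ with probability at least $1-\delta$.*

*Proof.* *Confidence.* Widths do not involve rewards, so all pulls of a block are determined at its start. At its end,
$$a^\top(\hat\theta-\theta)=\sum_s(a^\top V^{-1}a_s)\eta_s-\tfrac1da^\top V^{-1}\theta .$$
The squared coefficients of the noise sum to at most $a^\top V^{-1}a$. The last term has absolute value at most $\sqrt{a^\top V^{-1}a}$, because $\theta^\top V^{-1}\theta\le d^2$. Apply the sub-Gaussian tail bound conditionally on the start of the block, and take a union bound. With probability at least $1-\delta$,
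$$U(a)-2c(a)\le\mu(a)\le U(a)\quad\text{for all }a\text{ at the end of every block.}$$

*Elimination.* On this event $U(a_*)\ge\mu(a')\ge U(a')-2c(a')$ for all $a'$, so $a_*$ is always kept. Every arm kept after block $j$ satisfies
$$\mu(a)\ge U(a)-2\omega_j\ge U(a_*)-4\omega_j\ge\mu(a_*)-4\omega_j .$$
Put $g_0=1$ and $g_j=\min(1,\omega_j)$. Each of the $n_j$ pulls in block $j$ then costs at most $4g_{j-1}$. Each play in step 1 of SupLinUCB costs at most $U(a_t)-\mu(a_t)\le2/\sqrt T$.

*Counting.* Every pull in block $j$ has width at least $g_j$. For phase elimination, this holds because widths decrease within a block. Each pull therefore multiplies $\det V$ by at least $1+g_j^2/\beta^2\ge e^{g_j^2/(2\beta^2)}$. The eigenvalues of $dV$ stay in $[1,1+dT]$, so $n_jg_j^2\le B$.

For SupLinUCB, $g_{j-1}=2g_j$. For phase elimination, $n_1=1\le B$ and $n_j\le2n_{j-1}$ for $j\ge2$. In both cases $n_jg_{j-1}^2\le4B$. The blocks thus cost at most $\sum_j8\sqrt{Bn_j}\le8\sqrt{BJT}$. □

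Jang et al. take $\beta=1+2\sigma\sqrt{14\log(2KN/\delta)}$, with $N=T\log T$ for SupLinUCB and $N=\log_2T$ for phase elimination. Both choices satisfy the hypothesis for $T\ge2$. Together with $R_T\le2\sqrt T+R$ and $K\le(3\sqrt T)^{d_1+d_2}$, this gives their Theorem 4.6 as stated.

**Changing action sets.** Suppose the action sets vary with $t$ but are fixed before play, and the $\eta_t$ are independent. Some such restriction is needed for a general finite armed bound of this order (Jin, 2026). SupLinUCB now stores a separate sample for each level $j$. In every round it starts at level $1$ with all arms of the current covering active, and step 2 moves it to the next level. Step 3 stores its pull at the current level. Step 1 applies to that round only and stores nothing.

Fix $t$ and $j$, and consider the record of the rounds, levels and actions stored at levels at most $j$ before time $t$. A decision to store at these levels reads only rewards stored below level $j$. By induction on the round, whether a given record occurs depends only on the noises in the rounds it lists below level $j$. Conditionally on the record, the noises stored at level $j$ therefore remain independent and sub-Gaussian.

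The confidence step now holds with an additional union bound over $t$. This requires $\beta\ge1+\sigma\sqrt{2\log(2KJT/\delta)}$, which the choice above for SupLinUCB satisfies. The elimination step applies to the best arm of each round, and the counting step is unchanged. Hence the same bound holds against the best pair of each round.
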